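\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\var}{\widehat{\mathrm{var}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SM}{\mathcal{SM}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MR}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\algname}{Block-UCBVI}
\newcommand{\myleq}[1]{\stackrel{\text{(#1)}}{\leq}}
\allowdisplaybreaks

\title{The Effective Horizon of Options:\\ Minimax Regret for Every Law of Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}

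\begin{document}
\maketitle

\begin{abstract}
Options are expected to speed up learning because they reduce the number of decisions in an episode. When their durations are random, however, a few decisions can fall on many different stages. We ask how the minimax regret of a non-stationary finite-horizon Semi-Markov Decision Process depends on the laws of the durations. Under a mild condition on the number of states, we answer for every choice of these laws and every number of episodes $K$, up to logarithmic factors. With $S$ states, $O$ options and horizon $H$, the regret is
\[
\max_w \sum_{h=1}^H (H-h+1)\min\big\{Kw_h,\sqrt{SOKw_h}\big\},
\]
where $w$ ranges over the laws of the decision stage at a stopping time. One polynomial-time algorithm attains this value without knowing the laws and without a burn-in term. For i.i.d.\ durations, we evaluate the maximum in closed form. Among the consequences, a jitter of one step raises the effective horizon of $d$ long options from $d$ to $d^{3/2}$, and the minimax regret can grow with any power of $K$ between $1/2$ and $1$ over a polynomially long range.
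\end{abstract}

\section{Introduction}
Hierarchical Reinforcement Learning (HRL) lets an agent choose among temporally extended actions, or \emph{options} \citep{sutton1999}, so that a long episode requires only a few decisions. The duration of an option is rarely fixed. Think of a taxi that takes ten rides a day, in a city whose traffic changes with the hour. If all rides last equally long, the driver needs to know what to do at ten moments of the day. If their length varies, the driver still decides ten times, but at moments that differ from day to day. Some moments occur often and must be learned well, while others are rare enough to be ignored.

The theory of options has so far summarized durations by their ranges or moments \citep{fruit2017,drappo2023}. For finite-horizon Semi-Markov Decision Processes with stage-dependent transitions, \citet{drappo2024} state a regret bound with leading term $\tilde O(H\sqrt{SOKd})$,\footnote{$\tilde O$ and $\tilde\Theta$ hide powers of $\log(16SOHK)$.} where $d$ is the average number of decisions per episode. The minimax regret of a flat problem with $A$ actions is $\tilde\Theta(H\min\{K,\sqrt{SAKH}\})$ \citep{domingues2021,zhang2024}, so $d$ plays the role of an \emph{effective horizon}.\footnote{Appendix~\ref{app:related} discusses earlier work and the origin of the techniques that we use.}

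In the formulation of \citet{drappo2024}, the termination functions are fixed before learning starts, and they determine how the decisions are scattered over the episode. This suggests a question: \emph{for given laws of the durations, what is the minimax regret?} We show that neither $d$ nor the set of stages at which a decision is possible determines the answer. Instead, imagine stopping an episode at one of its decisions, and letting that decision settle the rest of the return. This produces a contextual bandit, whose context is the state and stage at the stopping time. Learning the whole process is, up to logarithms, exactly as hard as the hardest such bandit.

\textbf{Original Contributions}~~We prove the following results.
\begin{itemize}[noitemsep,leftmargin=*,topsep=2pt]
\item We give an algorithm, \emph{\algname}, whose regret on each instance is bounded, up to logarithms, by the minimax regret of the hardest stopped contextual bandit. The bound has no lower-order term. On flat problems, it refines the full-range bound of \citet{zhang2024} (Section~\ref{sec:alg}).
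\item We prove a matching lower bound for every specification of the duration laws and every $K$. The laws may depend on the option and on the stage, and may be known only up to convex sets (Theorem~\ref{thm:main}).
\item We make the answer explicit for stage-dependent termination probabilities and for all i.i.d.\ durations. This recovers the rate of \citet{drappo2024} for a fixed common duration, and shows that their bound cannot hold for general random durations (Section~\ref{sec:clock}).
\end{itemize}
Appendices~\ref{app:upper}--\ref{app:lemmas} contain the proofs.

\section{Problem Formulation}
We write $[n]=\{1,\dots,n\}$ and $L=\log(16SOHK)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\textbf{Finite-Horizon Semi-MDPs}~~An FH-SMDP $\SM$ \citep{drappo2023} has $S$ states, $O\ge2$ options and horizon $H$. We call $x=(s,h)$ a \emph{node} and $z=(s,h,o)$ a \emph{triple}. An episode starts at stage $1$, in a state drawn from an initial law. Playing option $o$ at node $(s,h)$ yields a reward $R$ and a next node $x'=(s',h')$, drawn jointly from a law $P_z$, with
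\[
h<h'\le H+1,\qquad 0\le R\le h'-h .
\]
The second condition says that primitive rewards lie in $[0,1]$. The episode ends at stage $H+1$. We write $\ell_h=H-h+1$ for the number of remaining steps. The optimal values satisfy $Q^*(z)=\E_{P_z}[R+V^*(x')]$ and $V^*(x)=\max_oQ^*(x,o)\le\ell_h$.

\textbf{Clocks}~~A \emph{clock} $\cC$ assigns to each option $o$ and stage $h$ a nonempty compact convex set $\cC_{o,h}$ of laws on $\{h+1,\dots,H+1\}$. An FH-SMDP \emph{follows} $\cC$ if, for every triple $(s,h,o)$, the law of $h'$ belongs to $\cC_{o,h}$. Termination probabilities that do not depend on the state give a clock whose sets are singletons. Larger sets allow the duration to depend on the state. We denote by $G\le O$ the largest number of distinct sets $\cC_{o,h}$ at a single stage.

\textbf{Regret}~~An algorithm $\mathfrak A$ interacts with an unknown $\SM$ for $K$ episodes. Its regret, $\mathrm{Regret}(\mathfrak A,\SM,K)$, is $K$ times the optimal expected return, minus the expected sum of the rewards that it collects. The \emph{minimax regret of a clock} is
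\[
\MR_K(\cC)=\inf_{\mathfrak A}\ \sup_{\SM\text{ follows }\cC}\mathrm{Regret}(\mathfrak A,\SM,K),
\]
where $S$ is fixed and the algorithm may depend on $\cC$.

\textbf{Stopped Laws}~~Run any policy in $\SM$, together with a rule that may stop the episode at a node with $h\le H$, before an option is executed there. Both may be randomized and may depend on the past, and the rule need not stop. Let $w(x)$ be the probability of stopping at $x$, and let $\cW(\SM)$ be the set of these vectors. The usual flow equations show that it is a polytope.

Clocks have stopped laws too. We let $\cW(\cC)$ be the set of $w\in\mathbb R_+^H$ for which there are numbers $v_h\ge0$ and laws $\nu_h\in\mathrm{conv}\bigcup_o\cC_{o,h}$ with
\begin{equation}\label{eq:flow}
w_h+v_h=\one\{h=1\}+\sum_{l<h}v_l\,\nu_l(h)\qquad\text{for all }h\in[H].
\end{equation}
Of the mass that reaches a decision at stage $h$, the part $w_h$ stops and the part $v_h$ moves on according to $\nu_h$. The set $\cW(\cC)$ is compact and convex.

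\section{\algname}\label{sec:alg}
The usual lower-order terms are proportional to the number of triples, so they charge the learner for stages at which it almost never decides. \algname{} (Algorithm~\ref{alg}) is an optimistic value iteration in the style of \citet{azar2017} that avoids this charge.

Divide the stages into $m=\lceil\log_2H\rceil+1$ \emph{blocks}. Block $i\in\{0,\dots,m-1\}$ contains the stages $h\in[H]$ with $2^{i-1}<\ell_h\le2^i$, and its \emph{scale} is $b=2^i$. We write $x'\sim z$ if the stages of $x'$ and $z$ lie in the same block. Each triple collects its samples in successive batches of sizes
\[
n_j=\lceil(1+\eps)^{j-1}\rceil,\qquad\text{where }\eps=1/(20m).
\]
For $y\in[0,1]^n$, let $\bar y$ be its average and $\var(y)=\frac1n\sum_l(y_l-\bar y)^2$. The optimistic mean is
\[
U(y)=\min_{0<\lambda\le1/2}\Big\{\bar y+\lambda\,\var(y)+\frac{6L}{\lambda n}\Big\},\qquad U_b(y)=b\,U(y/b).
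\]

\begin{algorithm}[t]
\caption{\algname}\label{alg}
\small
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S,O,H,K$. Give each triple $z$ an empty open batch and set $j_z=1$.
\FOR{$k=1,\dots,K$}
\STATE Set $V_k(\cdot,H+1)=0$
\FOR{$h=H,\dots,1$, with $b$ the scale of stage $h$}
\STATE For each $z=(s,h,o)$ with no closed batch, set $Q_k(z)=\ell_h$
\STATE For each other $z=(s,h,o)$, whose last closed batch has next nodes $x'_1,\dots,x'_n$, set\\
\qquad$Q_k(z)=\min\big\{\ell_h,\ \rho_z+U_b\big((V_k(x'_l)\one\{x'_l\sim z\})_{l\le n}\big)\big\}$
\STATE Set $V_k(s,h)=\max_oQ_k(s,h,o)$ for all $s$
\ENDFOR
\STATE Play one episode greedily with respect to $Q_k$
\FOR{each transition $(z,R,x')$ of the episode, in order, with $b$ the scale of $z$}
\IF{no batch in the block of $z$ has been closed in this episode}
\STATE \emph{Record} $(Y,x')$ in the open batch of $z$, where $Y=R+V_k(x')\one\{x'\not\sim z\}$
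\IF{this batch now has $n=n_{j_z}$ elements}
\STATE Set $\rho_z=\min\{b,U_b(Y_1,\dots,Y_n)\}$, rounded up to a multiple of $b/n$
\STATE Close the batch, open an empty one and increase $j_z$ by one
\ENDIF
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two features matter for the analysis. First, an episode closes at most one batch per block. A rare excursion through many unfamiliar nodes therefore changes the model of a block only once. Second, a block sees later blocks only through the rounded numbers $\rho_z$. The many cheap updates made near the deadline are then not paid for at the scale of the early stages.

\begin{theorem}\label{thm:upper}
For every FH-SMDP $\SM$ and every $K\ge1$,
\[
\mathrm{Regret}(\text{\rm\algname},\SM,K)\le CL^5\,\Phi_K(\SM),
\]
where
\[
\Phi_K(\SM)=\max_{w\in\cW(\SM)}\sum_{s,h}\ell_h\min\Big\{Kw(s,h),\sqrt{OKw(s,h)}\Big\}.
\]
\end{theorem}

The sum is the order of the minimax regret of an $O$-armed contextual bandit with context law $w$ and rewards in $[0,\ell_h]$. A flat MDP is the case in which all durations are $1$ and $O=A$. Since $w$ has mass at most one, $\Phi_K(\SM)\le H\min\{K,\sqrt{SAKH}\}$, which is the bound of \citet{zhang2024} up to logarithms. Theorem~\ref{thm:upper} improves on it when all stopped laws are concentrated on few nodes, even if every node is reachable and the return has variance of order $H^2$.

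\section{The Minimax Regret of a Clock}\label{sec:clock}
We now take the worst case over the FH-SMDPs that follow a given clock. Define
\[
F(w)=\min\big\{Kw,\sqrt{SOKw}\big\},\qquad\Phi_K(\cC)=\max_{w\in\cW(\cC)}\sum_{h=1}^H\ell_hF(w_h).
\]

\begin{theorem}\label{thm:main}
For every clock $\cC$, every $S\ge2G+4$ and every $K\ge1$,
\[
\frac1{200}\,\Phi_K(\cC)\ \le\ \MR_K(\cC)\ \le\ CL^5\,\Phi_K(\cC).
\]
The upper bound holds for every $S$ and is attained by \algname, which does not know $\cC$.
\end{theorem}

The condition on $S$ reads $S\ge6$ when the options share their sets of laws, and $S\ge2O+4$ always suffices. The theorem identifies the effective horizon as
\[
D(\cC)=\max_{w\in\cW(\cC)}\Big(\sum_h\frac{\ell_h}{H}\sqrt{w_h}\Big)^2\in[1,H].
\]
Apart from the weights $\ell_h/H$, this is the exponential of the largest R\'enyi entropy of order $1/2$ of the stage at a stopping time. For $K\ge SOH^2$ we have
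\begin{equation}\label{eq:D}
\MR_K(\cC)=\tilde\Theta\big(H\sqrt{SOK\,D(\cC)}\big).
\end{equation}
Indeed, $F(w_h)=\sqrt{SOKw_h}$ unless $w_h<H^{-2}$. The remaining stages contribute at most $H\sqrt{SOK}$ to $\sum_h\ell_h\sqrt{SOKw_h}$, and stopping at stage $1$ shows that $H\sqrt{SOK}\le\Phi_K(\cC)$.

\textbf{Closed Forms}~~We treat two families in which all the options share their duration laws. In the first, the running option terminates on reaching stage $h$ with probability $\beta_h$. We set $\beta_1=1$, so that the expected number of decisions is $d=\sum_h\beta_h$.

\begin{proposition}\label{prop:beta}
For this clock, $\Phi_K(\cC)$ is within a factor $2$ of the maximum of $\sum_h\ell_hF(w_h)$ subject to $0\le w_h\le\beta_h$ and $\sum_hw_h\le1$.
\end{proposition}

In the second family, the durations are i.i.d.\ with an arbitrary law on the positive integers, and the last option is cut at the deadline. Let $u_h$ be the probability that the uncut process has a decision at stage $h$. Let $d(n)=\sum_{h\le n}u_h$, so that $d=d(H)$. Here the maximization can be removed altogether.

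\begin{theorem}\label{thm:renewal}
For every law of i.i.d.\ durations and all $S\ge6$ and $K\ge1$,
\[
\MR_K(\cC)=\tilde\Theta\bigg(\sum_{h=1}^H\ell_h\,F\Big(\frac{u_h}{d(\ell_h)}\Big)\bigg).
\]
The hidden factors do not depend on the law.
\end{theorem}

Three examples show how different the answers can be.

\begin{corollary}\label{cor}
Let $S\ge6$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Rare interruptions.} Let $n$ divide $H$ and let $p\in[0,1]$. Set $\beta_h=1$ at the $n$ stages $1,1+H/n,1+2H/n,\dots$ and $\beta_h=p/H$ elsewhere. Then $n\le d\le n+1$, and
\[
\MR_K(\cC)=\tilde\Theta\Big(H\min\{K,\sqrt{SOKn}\}+H\min\{pK,\sqrt{SOK\,pH}\}\Big).
\]
\item \emph{Jitter.} Let $H=n\tau$ with $n\ge6$. Let the durations be i.i.d.\ and uniform on $\{\tau-\kappa,\dots,\tau+\kappa\}$, where $1\le\kappa\le\tau/2$. Then $d=\Theta(n)$, and
\[
\MR_K(\cC)=\tilde\Theta\Big(H\min\Big\{K,\sqrt{SOK\min\{H,\kappa d^{3/2}\}}\Big\}\Big).
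\]
\item \emph{Other exponents.} Let $\beta_h=h^{-\gamma}$ with $1<\gamma<2$. Then $d=O(1)$, and for $SO\le K\le SOH^\gamma$,
\[
\MR_K(\cC)=\tilde\Theta\big(H(SO)^{1-1/\gamma}K^{1/\gamma}\big).
\]
The constants in this item depend on $\gamma$.
\end{enumerate}
\end{corollary}

\textbf{Discussion}~~Item (i) with $p=0$ gives the rate $H\sqrt{SOKd}$, with no burn-in and with a matching lower bound. With $n=p=1$, it gives the flat rate although $d\le2$. This lower bound persists when the mean rewards are known and the initial state is fixed. Hence Theorem~3.1 of \citet{drappo2024} does not hold as stated for random durations; see the remark in Appendix~\ref{app:clock}. For all $p\in(0,1]$, every stage can host a decision and $d$ is almost the same, yet the effective horizon is of order $n+pH$. Moreover, when $pH$ is much larger than $n$ and $p$ is small, the regret grows as $\sqrt K$, then linearly, and then as $\sqrt K$ again.

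We can also revisit the comparison with flat learning. For $K$ large enough, Equation~\eqref{eq:D} gives
\[
\frac{\text{minimax regret with options}}{\text{minimax regret with primitive actions}}=\tilde\Theta\bigg(\sqrt{\frac{O\,D(\cC)}{AH}}\bigg),
\]
where each regret is measured against the best policy of its own class. Temporal abstraction thus helps through the predictability of the decision stages. By item (ii), a relative jitter $\kappa/\tau$ of order $d^{-1/2}$ already removes its whole benefit. In contrast, restricting terminations to $n$ fixed stages guarantees $D(\cC)\le n+1$.

\section{Conclusions}
We determined the minimax regret of learning with options as a function of their duration laws, for every number of episodes. It equals, up to logarithms, that of the hardest contextual bandit obtained by stopping the clock, and one algorithm attains it for all clocks. Our bounds concern expected regret and differ by a factor of order $L^5$. They are for fixed inner policies and for dynamics that may change arbitrarily with the stage. With stationary dynamics, data can be shared across stages, and our lower bound does not apply. We leave open whether the formula remains tight when there are many more types of duration than states.

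\appendix

\section{Related Works}\label{app:related}
For flat non-stationary MDPs, \citet{zhang2024} match the lower bound of \citet{domingues2021} for all $K$. Known refinements depend on the variance of the value function \citep{zanette2019,zhang2024}, on the number of reachable states \citep{chen2024}, or on a coverability coefficient \citep{xie2023}. The first two do not separate the clocks of Corollary~\ref{cor}(i) with $p>0$, each of which admits instances where all stages are reachable and the return has variance of order $H^2$. Coverability bounds are paid for stage by stage and are not tight in the horizon. Sums of the form $\sum_x\min\{Kw(x),\sqrt{Kw(x)}\}$ are familiar from distribution estimation \citep{berend2013}. We do not know of an earlier regret bound in terms of stopped laws.

In HRL, \citet{fruit2017} give upper and lower bounds for options under the average-reward criterion. \citet{wen2020} exploit repeated sub-problems, and \citet{jonsson2026} study best-policy identification when both levels are learned. \citet{guo2026} consider Poisson decision epochs with dynamics that are Lipschitz in time. A clock shared by all options is an exogenous process, as in \citet{maran2026}; our aim is a rate for each individual process. The closest works are \citet{drappo2023,drappo2024}, from which we take the model and the idea of an effective horizon. They use renewal theory to bound the number $d$, whereas Theorem~\ref{thm:renewal} involves the whole renewal sequence.

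Several of our tools come from earlier work. The monotone Bernstein bonus is a variant of that of \citet{zhang2021}. Disjoint batches and the union bound over their order of completion are the ``profile'' method of \citet{zhang2024}; Lemma~\ref{lem:decouple} adapts it so that its cost is the number of updates actually made in one block. Slowly growing batches of stored values, and the resulting recursion, come from the analysis of Q-learning \citep{jin2018,zhang2020}. We use them only between blocks. One update per episode resembles the expansion rule of tree search \citep{coulom2006}. The last step of Lemma~\ref{lem:prices} is the classical layer-cake proof of Carleson's embedding, and \citet{chen2025} use conditional total variance for gap-dependent bounds. The lower bound combines the bandit argument of \citet{auer2002} with a waiting phase in the spirit of \citet{domingues2021}.

\section{Proof of the regret of \algname}\label{app:upper}
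We prove Theorem~\ref{thm:upper}. Write $\Phi=\Phi_K(\SM)$. Stopping at once shows that $\Phi\ge H$. For $z=(x,o)$, let $\Delta(z)=V^*(x)-Q^*(z)\ge0$. By telescoping, the regret is the expected sum of $\Delta(z)$ over all the triples played. Likewise, under any policy, the expected sum of the gaps from a triple at stage $h$ onward is at most $\ell_h$. For a function $f$ on nodes, $P_zf$ and $\Var_z(f)$ denote the mean and variance of $f(x')$ under $P_z$.

\subsection{Optimism}
Whether a transition is recorded, and whether it closes a batch, are determined before its outcome is drawn. We may therefore assume that the recorded outcomes $(R,x')$ of each triple $z$ are read from an i.i.d.\ stack with law $P_z$, and that the stacks are independent. The $j$-th batch of $z$, denoted $(z,j)$, is then a fixed segment of its stack.

For an outcome of a triple $z$ of scale $b$, define
\[
Y^*=R+V^*(x')\one\{x'\not\sim z\},\qquad Z^*=V^*(x')\one\{x'\sim z\}.
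\]
Both lie in $[0,b]$, and $Q^*(z)=\E Y^*+\E Z^*$. The recorded value $Y$ also lies in $[0,b]$, because $V_k(s',h')\le\ell_{h'}$.

Let $\cE_k$ be the event that every batch closed before episode $k$ satisfies the conclusions of Lemma~\ref{lem:conc}, with $t=2L$, for both $Y^*/b$ and $Z^*/b$. These events decrease with $k$, and $\cE_k$ is determined by the first $k-1$ episodes. A triple is played at most once per episode, so it closes at most $K$ batches. Hence $\Prob(\cE_k^c)\le8SOHKe^{-2L}\le1/K$.

\begin{lemma}\label{lem:opt}
On $\cE_k$, we have $Q_k\ge Q^*$ and $V_k\ge V^*$.
\end{lemma}
\begin{proof}
The derivative of $\bar y+\lambda\var(y)$ in $y_l$ is $(1+2\lambda(y_l-\bar y))/n\ge0$, so $U$ is nondecreasing in each coordinate. Use induction on $k$ and, within an episode, backward induction on $h$. The claim is clear for a triple with no closed batch. Otherwise, its values $Y_l$ were recorded in earlier episodes, so $Y_l\ge Y^*_l$. Monotonicity and \eqref{eq:conc1} give $\rho_z\ge\E Y^*$. In the same way, the term added to $\rho_z$ in $Q_k(z)$ is at least $\E Z^*$. Finally, $Q^*(z)\le\ell_h$.
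\end{proof}

In Sections~\ref{sec:prices}--\ref{sec:oneblock}, we fix one block, of scale $b$, and \emph{divide all rewards and values by $b$}. Only triples of this block are considered. We put
\[
\sigma_z^2=\Var(Y^*)+\Var(Z^*),\qquad f_k(x)=(V_k(x)-V^*(x))^+\,\one\{x\text{ lies in the block}\}\in[0,1].
\]

\subsection{From stopped laws to a core of triples}\label{sec:prices}
Let $\cW'$ be the set of nonnegative vectors $w(x,o)$ whose sums over $o$ form an element of $\cW(\SM)$. It is compact and convex. Define
\[
\phi=\max_{w\in\cW'}\sum_{z\text{ in the block}}\min\big\{Kw(z),\sqrt{Kw(z)}\big\}.
\]
Concavity and $b\le2\ell_h$ give $b\phi\le2\Phi$.

\begin{lemma}\label{lem:prices}
There are numbers $\alpha_z\in(0,1]$ and a set $B$ of triples with $|B|\le\sum_{z\in B}1/\alpha_z\le2\phi$, such that in an episode of any policy, the triples $z_1,z_2,\dots$ played in the block satisfy
\[
\Prob(\text{some }z_t\notin B)\le\frac{2\phi}K,\qquad\E\sum_t\alpha_{z_t}\sigma^2_{z_t}\le\frac{3L\phi}K.
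\]
\end{lemma}
\begin{proof}
Let $w^*$ maximize $\sum_z\sqrt{1+Kw(z)}$ over $\cW'$. Set $\alpha_z=(1+Kw^*(z))^{-1/2}$ and $B=\{z:Kw^*(z)\ge1\}$. On $B$ we have $1\le1/\alpha_z\le\sqrt{2Kw^*(z)}$, which gives the bound on $\sum_B1/\alpha_z$. By first-order optimality, every $w\in\cW'$ satisfies
\[
K\sum_z\alpha_zw(z)\le K\sum_z\alpha_zw^*(z)\le\phi .
\]
Apply this to the rule that stops when the policy is first about to play a triple with $\alpha_z\ge y$. We obtain
\begin{equation}\label{eq:max}
\Prob(\text{some }\alpha_{z_t}\ge y)\le\frac{\phi}{Ky}\qquad\text{for all }y>0.
\end{equation}
Since $\alpha_z\ge1/2$ outside $B$, the probability bound follows.

Next, we claim that from any triple of the block onward, the expected sum of $\sigma^2_{z_t}$ is at most $3$. We have $\Var(Y^*)\le\E Y^*$, and the values $Y^*$ along the rest of the block sum to at most $1$. For $Z^*$, let $g$ equal $V^*$ in the block and $0$ elsewhere, and let $x_t$ be the node of $z_t$. Then
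\[
\E\sum_t\big[g(x_{t+1})^2-(P_{z_t}g)^2\big]\myleq{a}\E\sum_t\big[g(x_t)^2-(P_{z_t}g)^2\big]\myleq{b}2\,\E\sum_t\big[g(x_t)-g(x_{t+1})\big]\le2 .
\]
\begin{enumerate}[label=(\alph*),noitemsep]
\item The function $g$ vanishes at the first node after the block.
\item We have $0\le P_{z_t}g\le Q^*(z_t)\le g(x_t)\le1$.
\end{enumerate}
This proves the claim. Applying it from the first triple with $\alpha_z\ge y$ gives
\[
\E\sum_t\alpha_{z_t}\sigma^2_{z_t}=\int_0^1\E\sum_t\one\{\alpha_{z_t}\ge y\}\,\sigma^2_{z_t}\,dy\le3\int_0^1\Prob(\text{some }\alpha_{z_t}\ge y)\,dy .
\]
All $\alpha_z$ are at least $y_0=(1+K)^{-1/2}$. By \eqref{eq:max}, the last integrand is at most $\phi/(K\max\{y,y_0\})$. Its integral is at most $(1+\log(1/y_0))\phi/K\le L\phi/K$.
\end{proof}

\subsection{Bound of the correction term}
The function $f_k$ is not independent of the batches on which it is averaged. For a closed batch $(z,j)$ and a function $f$, let $\bar f$ and $\var(f)$ be the average and empirical variance of $f$ over the next nodes of the batch. Let $T_{z,j}$ be the smallest $t\ge0$ such that
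\begin{equation}\label{eq:T}
\bar f+2\eps\,\var(f)\le P_zf+5\eps\Var_z(f)+\frac{3t}{\eps n_j}
\end{equation}
holds for all $f\in\{f_1,\dots,f_K\}$. Let $M\le K$ be the number of batches closed in the block.

\begin{lemma}\label{lem:decouple}
$\E\sum_{(z,j)\text{ closed}}T_{z,j}\le4L\,\E M+2$.
\end{lemma}
\begin{proof}
List, in order of closure, the triple of each closed batch and the value assigned to its $\rho_z$. Such a list determines the batch indices. Given the earlier entries, an entry has at most $SOH(K+1)\le2SOHK$ possible values, because of the rounding.

Fix a possible list $\omega$, of length $|\omega|\le K$. Each prefix of $\omega$ specifies, for each triple, its last closed batch, if any, and its value $\rho_z$. Run the backward recursion of Algorithm~\ref{alg} on the block with these inputs, reading the next nodes from the stacks. This defines a value function $V$ on the block, and hence a function $f=(V-V^*)^+$, extended by zero. We get at most $K+1$ functions. They are defined whether or not $\omega$ is the actual list, and their values at a stage depend only on the stacks at that stage and later ones. If $\omega$ is the actual list, they include $f_1,\dots,f_K$.

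For each batch $(z,j)$ in $\omega$, define $T^\omega_{z,j}$ by \eqref{eq:T} with these functions. Condition on the stacks at all stages after $h$. The variables $T^\omega_{z,j}$ at later stages are then fixed, and those at stage $h$ are independent. By \eqref{eq:conc2}, each of the latter satisfies $\Prob(T^\omega_{z,j}>t)\le4(K+1)e^{-t}$, and hence $\E\exp(T^\omega_{z,j}/2)\le1+4(K+1)\le9K$. Integrating out the stages in increasing order gives $\E\exp(\frac12\sum T^\omega_{z,j})\le(9K)^{|\omega|}$. Bounding the term of the actual list by the sum over all lists,
\[
\E\exp\Big(\frac12\sum T_{z,j}-2LM\Big)\le\sum_{n\ge0}\big(2SOHK\cdot9K\cdot e^{-2L}\big)^n\le2 .
\]
Jensen's inequality completes the proof.
\end{proof}

\subsection{Regret within one block}\label{sec:oneblock}
Work on $\cE_k$, and let $(z,j)$ be the last batch of $z$ closed before episode $k$. Its excesses $Y_l-Y_l^*$ lie in $[0,1]$. Let $e_{z,j}$ be their average, which also bounds their empirical variance. Take $\lambda=\eps\alpha_z$ in both uses of $U$, and recall that $\var(y+y')\le2\var(y)+2\var(y')$. Then
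\begin{align*}
Q_k(z)&\myleq{a}\big[\overline{Y^*}+2\lambda\var(Y^*)\big]+\big[\overline{Z^*}+2\lambda\var(Z^*)\big]+\big[\bar f_k+2\eps\var(f_k)\big]+(1+2\eps)e_{z,j}+\frac{13L}{\lambda n_j}\\
&\myleq{b}Q^*(z)+P_zf_k+5\eps\Var_z(f_k)+(1+2\eps)e_{z,j}+\xi_{z,j},
\end{align*}
where
\[
\xi_{z,j}=5\eps\alpha_z\sigma_z^2+\frac{25L}{\eps\alpha_zn_j}+\frac{3T_{z,j}}{\eps n_j}.
\]
\begin{enumerate}[label=(\alph*),noitemsep]
\item By Lemma~\ref{lem:opt}, $V_k(x')\one\{x'\sim z\}=Z^*+f_k(x')$. The rounding costs at most $1/n_j$.
\item Apply \eqref{eq:conc2} with $t=2L$ to the first two brackets, and \eqref{eq:T} to the third.
\end{enumerate}

We absorb the variance of $f_k$ with the potential $\Psi(v)=v+10\eps v^2$. Its slope on $[0,1]$ lies between $1$ and $1+20\eps\le2$, and $P_z\Psi(f_k)=\Psi(P_zf_k)+10\eps\Var_z(f_k)$. If $z=(x,o)$ is the greedy triple at $x$, then $Q_k(z)-Q^*(z)=f_k(x)+\Delta(z)\in[0,1]$. Therefore
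\begin{equation}\label{eq:step}
\Psi(f_k(x))+\Delta(z)\le\Psi\big(Q_k(z)-Q^*(z)\big)\le P_z\Psi(f_k)+(1+24\eps)e_{z,j}+2\xi_{z,j}.
\end{equation}

Call a step in the block \emph{regular} if it, and every earlier step of the same episode in the block, plays a triple of $B$ and closes no batch. Regularity is determined before the outcome of the step. A regular step is recorded. Its triple already has a closed batch, since $n_1=1$. Batch $(z,j)$ is the last closed batch in at most $n_{j+1}-1\le(1+\eps)n_j$ regular steps.

Let $N$ be the number of episodes with an irregular step in the block. Since an episode closes at most one batch there, $M\le N$. A triple closes at most $2L/\eps$ batches, because their sizes cannot exceed $K$. By Lemma~\ref{lem:prices},
\[
\E M\le\E N\le\frac{2L}{\eps}|B|+2\phi\le\frac{5L\phi}{\eps}.
\]
Lemmas~\ref{lem:prices} and~\ref{lem:decouple}, together with $1/\eps\le CL$, now give
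\begin{equation}\label{eq:xi}
\E\sum_{\text{regular steps}}\xi_{z,j}\le15\eps L\phi+\frac{2L}{\eps}\cdot\frac{50L}{\eps}\cdot2\phi+\frac6\eps\,(4L\,\E M+2)\le CL^4(\phi+1).
\end{equation}

If episode $k$ has a step in the block, let $x_k^{\rm in}$ be its first node in the block and $x_k^{\rm out}$ its first node after the block. The sums over $k$ in the next two displays run over such episodes. Episode $k$ records at most one nonzero excess in the block, and this excess equals $(V_k-V^*)(x^{\rm out}_k)$. As the events $\cE_k$ decrease,
\begin{equation}\label{eq:excess}
\sum_k\one_{\cE_k}\sum_{\text{regular steps}}e_{z,j}\le(1+\eps)\sum_k\one_{\cE_k}(V_k-V^*)(x^{\rm out}_k).
\end{equation}

Sum \eqref{eq:step} over the regular steps of episode $k$, multiply by $\one_{\cE_k}$ and take expectations. The function $f_k$ is fixed before the episode, so $P_z\Psi(f_k)$ may be replaced by $\Psi(f_k(x'))$, and the potentials telescope. The last potential is $0$ if all steps in the block are regular, and at most $2$ otherwise. The gaps from the first irregular step onward have a conditional expected sum of at most $1$. Irregular steps thus cost at most $3\,\E N$ in total. With \eqref{eq:xi}, \eqref{eq:excess} and $\Psi(v)\ge v$, we conclude that
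\begin{equation}\label{eq:block}
\E\sum_k\one_{\cE_k}\Big[(V_k-V^*)(x_k^{\rm in})+\sum_t\Delta(z_t)\Big]\le e^{25\eps}\,\E\sum_k\one_{\cE_k}(V_k-V^*)(x_k^{\rm out})+CL^4(\phi+1).
\end{equation}

\subsection{Summing over the blocks}
Return to the original units, in which the last term of \eqref{eq:block} is at most $CL^4\Phi$, because $b(\phi+1)\le4\Phi$. Let $x_k^i$ be the first node of episode $k$ with at most $2^i$ remaining steps, possibly the terminal node. Put
\[
A_i=\E\sum_k\one_{\cE_k}(V_k-V^*)(x^i_k)\ge0,\qquad A_{-1}=0 .
\]
Let $\Gamma_i$ be the expected sum of the gaps played in block $i$, over the episodes $k$ for which $\cE_k$ holds. An episode that skips block $i$ has $x^i_k=x_k^{i-1}$. Hence \eqref{eq:block} gives $A_i+\Gamma_i\le e^{25\eps}A_{i-1}+CL^4\Phi$. By induction,
\[
\sum_{i<m}\Gamma_i\le m\,e^{25\eps m}\,CL^4\Phi\le CL^5\Phi .
\]
The episodes for which $\cE_k$ fails contribute at most $KH\cdot(1/K)\le\Phi$. This proves Theorem~\ref{thm:upper}.\qed

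\section{Proofs of the results of Section~\ref{sec:clock}}\label{app:clock}
The function $F$ is concave and nondecreasing, with $F(0)=0$. It is therefore subadditive, and $F(aw)\le aF(w)$ for $a\ge1$.

\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Upper bound}~~Let $\SM$ follow $\cC$, and take a policy and a stopping rule with law $w(s,h)$. Put $w_h=\sum_sw(s,h)$. Let $v_h$ be the probability of executing an option at stage $h$ without having stopped, and let $\nu_h$ be the conditional law of the next stage. It is a mixture of laws in $\bigcup_o\cC_{o,h}$, and \eqref{eq:flow} holds. By concavity,
\[
\sum_s\min\big\{Kw(s,h),\sqrt{OKw(s,h)}\big\}\le F(w_h).
\]
Thus $\Phi_K(\SM)\le\Phi_K(\cC)$, and Theorem~\ref{thm:upper} applies.

\textbf{Lower bound}~~Take any $w,v,\nu$ that satisfy \eqref{eq:flow}. Since each $\cC_{o,h}$ is convex, we can write $\nu_h=\sum_{l=1}^Ga_{h,l}\nu_{h,l}$ as a convex combination, where $\nu_{h,l}\in\cC_{o_{h,l},h}$ for some option $o_{h,l}$.

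We use $G$ \emph{guide} states, a \emph{good} and a \emph{bad} state, and $S'=S-G-2\ge S/2$ \emph{test} states. The \emph{arrival law} of stage $h$ puts weight proportional to $w_h/S'$ on each test state and to $v_ha_{h,l}$ on guide $l$. It is arbitrary if $w_h+v_h=0$. The initial law is the arrival law of stage $1$. Unless specified below, the next stage is drawn from a fixed element of $\cC_{o,h}$.
\begin{itemize}[noitemsep,leftmargin=*]
\item At guide $l$ and stage $h$, all rewards are zero. Option $o_{h,l}$ draws $h'$ from $\nu_{h,l}$ and, if $h'\le H$, draws $s'$ from the arrival law of $h'$. The other options lead to the bad state.
\item At a test state $s$ and stage $h$, option $o$ succeeds with probability $\theta(s,h,o)$, independently of its duration. A success pays $h'-h$ and leads to the good state. A failure pays zero and leads to the bad state.
\item The good and bad states are absorbing, and pay $h'-h$ and zero, respectively.
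\end{itemize}
This FH-SMDP follows $\cC$. We reveal everything except $\theta$ to the learner.

Playing another option at a guide yields no reward and no information on $\theta$. We may assume that the learner never does so, since it could simulate that deviation internally and finish the real episode without deviating. By \eqref{eq:flow}, each episode then meets the test node $(s,h)$ with probability $p=w_h/S'$, independently of the past and of $\theta$. Its return is $\ell_h$ times a Bernoulli variable with mean $\theta(s,h,o)$.

For each test node, let $n=\max\{1,\lfloor Kp\rfloor\}$, and draw $\theta(s,h,\cdot)$ from the prior of Lemma~\ref{lem:bandit} for $n$ rounds, independently across nodes. Condition on the sequence of test nodes met and on the parameters of the other nodes. The choices at the given node then form a randomized bandit algorithm. If the node is met at least $n$ times, it contributes expected regret at least $\ell_h\min\{n,\sqrt{On}\}/32$.

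This happens with probability at least $\frac12\min\{1,Kp\}$. For $Kp\ge1$, we use that a binomial variable is at least the integer part of its mean with probability at least $1/2$ \citep{kaas1980}. For $Kp<1$, we use $1-(1-p)^K\ge Kp/2$. Each test node therefore contributes at least $\ell_h\min\{Kp,\sqrt{OKp}\}/128$. Summing over the nodes, the average regret under the prior is at least
\[
\frac1{128}\sum_h\ell_h\min\big\{Kw_h,\sqrt{S'OKw_h}\big\}\ge\frac1{200}\sum_h\ell_hF(w_h).
\]
Maximizing over $w$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:beta}}
A decision occurs at stage $h$ with probability $\beta_h$, independently of the past. Hence $w\in\cW(\cC)$ if and only if $0\le w_h\le\beta_h(1-\sum_{l<h}w_l)$ for all $h$. Every such $w$ satisfies the stated constraints. Conversely, if $w$ satisfies them, then $w/2\in\cW(\cC)$, and $F(w_h/2)\ge F(w_h)/2$.\qed

\medskip
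\textbf{Remark (known rewards and fixed initial state):}~~Let $\beta_h=1/H$ for $h\ge2$, with $H\ge8$. In the lower-bound construction, take $w_h=1/(2H)$ for $2\le h\le H/2$ and $w_h=0$ otherwise. Since $G=1$ and $w_1=0$, the initial state is fixed. Let a tested option pay zero while it runs, so that only the good state pays. The mean rewards then do not depend on $\theta$. A success at stage $h\le H/2$ is still worth $\E\ell_{h'}\ge cH$, so the same proof gives regret at least $cH\sqrt{SOKH}$ for $K\ge SOH$.

For $S=6$, $O=2$ and $K=H^6$, this is $cH^{9/2}$. The average number $d$ of decisions has mean at most $2$ under any algorithm. The bound $\tilde O(H\sqrt{SOKd}+H^3S^2Od+H\sqrt{Kd})$ in Theorem~3.1 of \citet{drappo2024}, used with failure probability $1/K$, would give expected regret $\tilde O(H^4)$, a contradiction for large $H$. The step that fails is the pigeonhole argument of their Lemma~D.1. It sums over $d$ stages, whereas different episodes can decide at different stages.

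\subsection{Proof of Theorem~\ref{thm:renewal}}
Let $q_h=u_h/d(\ell_h)$ and $\Sigma=\sum_h\ell_hF(q_h)$. By Theorem~\ref{thm:main}, it suffices to show that $\Phi_K(\cC)\le48\Sigma$ and $\Sigma\le CL^2\Phi_K(\cC)$. Restarting the process at its first decision in a window of $n$ stages shows that the window contains at most $d(n)$ decisions in expectation. In particular, $d(\cdot)$ is subadditive.

\textbf{Upper bound}~~Let $w\in\cW(\cC)$. It is the law of the stage at a randomized stopping time of the renewal process. Letting the process continue after that time gives
\begin{equation}\label{eq:restart}
\sum_{l=0}^{h-1}w_{h-l}\,u_{l+1}\le u_h .
\end{equation}
Let $w^i$ be the restriction of $w$ to block $i$, extended by zero. Let $n=\lceil2^{i-2}\rceil$, and define a probability vector by $a_l=u_{l+1}/d(n)$ for $0\le l<n$. The convolution $w^i*a$ is supported on $I_i=\{h\in[H]:2^{i-2}\le\ell_h\le2^i\}$. On $I_i$ we have $d(\ell_h)\le4d(n)$, so \eqref{eq:restart} gives $(w^i*a)_h\le4q_h$. By Jensen's inequality,
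\[
\sum_hF(w^i_h)=\sum_h\sum_la_lF(w^i_{h-l})\le\sum_hF\big((w^i*a)_h\big)\le4\sum_{h\in I_i}F(q_h).
\]
Hence $\sum_h\ell_hF(w^i_h)\le16\sum_{h\in I_i}\ell_hF(q_h)$. Each stage lies in at most three of the sets $I_i$, so $\Phi_K(\cC)\le48\Sigma$.

\textbf{Lower bound}~~Fix block $i$ and let $d_i=d(2^i)$. Given any history, the expected number of further decisions in the block is at most $d_i$. By Markov's inequality, another $\lceil2d_i\rceil$ of them occur with probability at most $1/2$. So there is an integer $N\le CLd_i$ such that the block contains more than $N$ decisions with probability at most $\delta=1/(KH^2)$.

Stop at the $J$-th decision in the block, where $J$ is independent and uniform on $[N]$. The resulting law satisfies $u_h\le Nw_h+\delta$ on the block. There we have $d(\ell_h)\ge\max\{1,d_i/2\}$, so $q_h\le CLw_h+\delta$ and $F(q_h)\le CL\,F(w_h)+K\delta$. Multiply by $\ell_h$, and sum over the stages of each of the $m$ blocks. This gives $\Sigma\le CLm\,\Phi_K(\cC)+1\le CL^2\Phi_K(\cC)$.\qed

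\subsection{Proof of Corollary~\ref{cor}}
By Theorem~\ref{thm:main}, it is enough to estimate $\Phi_K(\cC)$.

\textbf{(i)}~~Use Proposition~\ref{prop:beta}. By concavity, the $n$ stages of the grid contribute at most $HnF(1/n)$. The others contribute at most $H^2F(p/H)$. These are the two terms in the claim. The uniform law on the grid attains at least half of the first, and the choice $w_h=p/H$ for all $h$ attains at least half of the second.

\textbf{(ii)}~~After $j$ options, the uncut process is at stage $1+j\tau+X_j$, where $X_j$ is a sum of $j$ independent uniform variables on $\{-\kappa,\dots,\kappa\}$. Only indices $j\le2n$ can give a stage in $[H]$. Put $a=\kappa\sqrt n$.

For the upper bound, take any stopping rule, and let $p(j,y)$ be the probability that it stops at index $j$ with $X_j=y$. Since $X_j^2$ is a submartingale, $\sum_{j,y}p(j,y)y^2\le\E X_{2n}^2\le2a^2$. By the Cauchy--Schwarz inequality,
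\[
\Big(\sum_h\sqrt{w_h}\Big)^2\le\Big(\sum_{j,y}\sqrt{p(j,y)}\Big)^2\le3\sum_{j=0}^{2n}\sum_{y\in\mathbb Z}\frac1{1+y^2/a^2}\le Cna .
\]
The left side is also at most $H$, and $\sum_hF(w_h)\le K$. This gives the upper bound.

For the lower bound, stop at an independent index $J$, uniform on the integers of $[n/6,n/3]$. The stopping stage has $\ell_h\ge H/2$. For these indices, $a^2/18\le\E X_j^2\le a^2$ and $\E X_j^4\le a^4$. The Paley--Zygmund inequality gives $\Prob(|X_J|\ge a/6)\ge c$. The law of $X_j$ is symmetric and unimodal, so $\Prob(X_j=y)\sum_{l=1}^{|y|}l^2\le a^2$. Hence $\Prob(X_j=y)\le3a^2/|y|^3$ for $y\ne0$.

Let $w'_h\le w_h$ be the probability of stopping at stage $h$ with $|X_J|\ge a/6$. For fixed $h$, the values $y=h-1-j\tau$ are $\tau$ apart. Summing over $j$,
\[
w'_h\le\frac Cn\Big(\frac1a+\frac1\tau\Big)\le\frac{C}{\min\{na,H\}} .
\]
Since $F(w'_h)\ge w'_h\min\{K,\sqrt{SOK/\max_lw'_l}\}$ and $\sum_hw'_h\ge c$, the lower bound follows.

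\textbf{(iii)}~~Let $h_0=(K/(SO))^{1/\gamma}\in[1,H]$. By Proposition~\ref{prop:beta}, $\Phi_K(\cC)$ is at most
\[
H\Big(\sqrt{SOK}\sum_{h\le h_0}h^{-\gamma/2}+K\sum_{h>h_0}h^{-\gamma}\Big)\le C_\gamma HSOh_0 .
\]
Conversely, the choice $w_h=h_0^{-\gamma}$ for $h\le h_0$, and zero otherwise, satisfies the constraints of that proposition. Each of these stages has $F(w_h)=SO$, and their weights $\ell_h$ sum to at least $Hh_0/4$.\qed

\section{Useful Lemmas}\label{app:lemmas}
\begin{lemma}\label{lem:conc}
Let $Y=(Y_1,\dots,Y_n)$ be i.i.d.\ in $[0,1]$, with mean $\mu$ and variance $\sigma^2$, and let $t>0$. With probability at least $1-4e^{-t}$, for all $\lambda\in(0,1/2]$,
\begin{align}
\mu&\le\bar Y+\lambda\,\var(Y)+\frac{3t}{\lambda n},\label{eq:conc1}\\
\bar Y+2\lambda\,\var(Y)&\le\mu+5\lambda\sigma^2+\frac{3t}{\lambda n}.\label{eq:conc2}
\end{align}
\end{lemma}
\begin{proof}
Both claims are trivial if $t\ge n$, so let $r=t/n<1$. Put $v=\frac1n\sum_l(Y_l-\mu)^2$. Its summands lie in $[0,1]$ and have variance at most $\sigma^2$. By Bernstein's inequality, with the stated probability, both $|\bar Y-\mu|$ and $|v-\sigma^2|$ are at most $\sigma\sqrt{2r}+r$. Thus $|v-\sigma^2|\le\sigma^2/2+2r$ and, as $\sigma^2\le1/4$, $(\bar Y-\mu)^2\le3r$. Since $\var(Y)=v-(\bar Y-\mu)^2$, we obtain
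\[
\var(Y)\le2\sigma^2+2r,\qquad\sigma^2\le2\var(Y)+10r,\qquad|\bar Y-\mu|\le\frac{\lambda\sigma^2}2+\frac r\lambda+r .
\]
The last two inequalities give \eqref{eq:conc1}, because $1+\lambda+5\lambda^2\le3$. The first and the last give \eqref{eq:conc2}.
\end{proof}

\begin{lemma}[after \citealp{auer2002}]\label{lem:bandit}
For $O\ge2$ and $n\ge1$, there is a prior on $O$-armed Bernoulli bandits under which every algorithm has expected regret at least $\min\{n,\sqrt{On}\}/32$ in $n$ rounds.
\end{lemma}
\begin{proof}
Let $\eta=\frac18\min\{1,\sqrt{O/n}\}$. A uniformly chosen arm has mean $1/2+\eta$, and the others have mean $1/2$. Let $N_o$ be the number of pulls of arm $o$. Write $\E_o$ for the expectation when $o$ is the better arm, and $\E_0$ when all means are $1/2$. The Kullback--Leibler divergence of the second law of the history from the first is at most $4\eta^2\E_0N_o$. By Pinsker's inequality, $\E_oN_o\le\E_0N_o+n\eta\sqrt{2\E_0N_o}$. The average over $o$ is at most $n/O+n\eta\sqrt{2n/O}\le3n/4$. The expected regret is therefore at least $\eta n/4$.
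\end{proof}

\end{document}
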